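\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Information Design in Optimal Auctions beyond Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single good is sold to $n\ge2$ buyers whose values are i.i.d.\ on $[0,1]$ with mean $p$ and standard deviation $\sigma>0$. A designer may choose any finite information structure, so signals may be correlated and may concern rivals' values. The seller responds with a revenue-maximizing Bayesian mechanism, subject to interim participation and with unrestricted transfers. For every $n$, we show that the designer can bring the allocation arbitrarily close to efficiency while holding the seller arbitrarily close to $p$, her revenue when nobody knows anything. As $n$ grows with the prior fixed, the seller-worst revenue is $p-\sigma/n+o(1/n)$, and the buyer-optimal surplus is the first-best surplus minus this amount, up to $o(1/n)$. To this order, buyer-optimal information is both efficient and seller-worst, as it is with one buyer. The buyers can reach the same limiting surplus with independent signals and nonnegative payments. With private values, their surplus never exceeds $1/e$.
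\end{abstract}

\noindent\textbf{\textit{Keywords---}} information design; optimal auction; correlated signals; interdependent values; buyer-optimal information; seller-worst information.

\section{Introduction}

A seller has one good and several potential buyers, none of whom knows what the good is worth to him. A designer decides what each buyer learns. The seller then chooses the auction that maximizes her revenue. We ask how much surplus the designer can secure for the buyers, and how far she can lower the seller's revenue, when the form of the information is unrestricted.

With one buyer, \citet{RS} show that the two goals agree. The buyer-optimal signal minimizes revenue and leads to efficient trade, and the attainable payoffs form a triangle. \citet{CY} take the question to auctions. For binary values and symmetric, independent, private signals, they find that the two goals generally conflict and that the allocation is inefficient. \citet{BHM} study the buyers' problem for richer priors, also with private values. The obstacle is competition: information that identifies the best buyer also gives the seller a high virtual value to choose.

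A platform that advises many buyers, however, can tell one buyer something that bears on another's value, and it can correlate its messages. \citet{CY} close by noting that they have no way to express revenue or surplus for general correlated signals, and they leave that case open. For the seller-worst problem, \citet{BD24} supply a duality theory for general priors. The buyer-optimal problem has a further difficulty. A bound on revenue is not enough, because the buyers' surplus depends on the allocation that the seller actually chooses.\footnote{\citet{BBM17} and \citet{Liu} describe payoffs across information structures in a fixed first-price or second-price auction. \citet{Alijani} let the seller reoptimize after a public signal about buyers who know their values. They show that the payoff triangle of \citet{BBM15} fails with two buyers.}

We assume that values are i.i.d.\ with mean $p$ and standard deviation $\sigma>0$, and we write $W_n$ for the first-best surplus. The seller may use any Bayesian mechanism that satisfies interim participation, including the side bets of \citet{CM}.

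Our first result is that the conflict between efficiency and low revenue can be removed. For every $n\ge2$, there is information under which every optimal auction is nearly efficient and yet earns nearly $p$. The seller gets $p$ when nobody is informed, so the buyers keep essentially the whole gain from finding the best buyer. No information structure lowers revenue below $p-2/(n-1)$. These two facts determine the set of attainable payoffs up to a strip of width $2/(n-1)$.

Our second result finds the term of order $1/n$ in both design problems. The seller-worst revenue is $p-\sigma/n+o(1/n)$, and it can be approached while only $o(1/n)$ of the first-best surplus is lost.\footnote{That revenue can be guaranteed to approach the expected value in large auctions is known; see \citet{Du} and \citet{BD21} for common values, and \citet{BDmean} for known means. Our lower bounds use the method of Brooks and Du. What we add on this side is the sharp constant for independent values, and its compatibility with efficiency.}

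We also identify which features of the model matter. In the limit, signals need not be correlated and the seller need not subsidize anyone. But a buyer's expected value must be allowed to depend on his rivals' signals, and the independence of the underlying values cannot simply be dropped. Table~\ref{tab} collects the results; $\bar v$ is the top of the support of the prior.

\begin{table}[ht]
\centering
\caption{Main results for i.i.d.\ values}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Information & Buyers & Seller-worst revenue & Buyer-optimal surplus\\ \hline
Unrestricted & $n\ge2$ & between $p-\frac{2}{n-1}$ and $p$ & between $W_n-p$ and $W_n-p+\frac2{n-1}$\\
Unrestricted & $n\to\infty$ & $p-\sigma/n+o(1/n)$ & $W_n-p+\sigma/n+o(1/n)$\\
Independent signals & $n\to\infty$ & $p+o(1)$ & $\bar v-p+o(1)$\\
Private values & $n\to\infty$ & $p+o(1)$ & at most $1/e$ (for every $n$)\\ \hline
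\end{tabular}
\end{table}

The main step is a construction that separates virtual values from expected values. Pooled together, the signals nearly reveal every buyer's value. Yet all buyers have nearly the \emph{same} virtual value, a product of likelihood ratios with mean $p$. Competition then has almost nothing to select. The construction uses secret sharing, which \citet{Kr} and \citet{Zhu} use in related forms to help a seller remove information rents. Here it serves to create them. We also use the flow interpretation of virtual values \citep{CDW}, and we use correlation to make signals partially verifiable in the sense of \citet{GL}.

Section~\ref{model} sets up the problem and Section~\ref{results} states the two main theorems. Section~\ref{outline} gives the construction and the revenue bound. Section~\ref{indep} treats independent signals. Section~\ref{disc} discusses private values, correlated priors and revenue guarantees, and Section~\ref{concl} concludes. The remaining proofs are in Appendix~\ref{app}.

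\section{Model}\label{model}

The buyers are $N=\{1,\dots,n\}$, with $n\ge2$. The seller does not value the good. The values $v_i$ are drawn independently from a distribution $H$ on $[0,1]$ with mean $p$ and standard deviation $\sigma>0$. Everyone is risk neutral and has quasilinear utility. Let $W_n=\E\max_i v_i$, and note that $W_n>p$.

\subsection{Information structure}

An \emph{information structure} consists of finite signal sets $S_1,\dots,S_n$ and a joint distribution of $(v,s)$ under which $v\sim H^n$. Each signal $s_i\in S_i$ has positive probability, although some profiles in $S=\prod_iS_i$ may not. The structure is common knowledge. Buyer $i$ observes only $s_i$, and the seller observes nothing. Write
\[
w_i(s)=\E[v_i\mid s].
\]
The structure has \emph{private values} if each $w_i$ depends only on $s_i$.

\subsection{Information design problem}

A mechanism specifies allocation probabilities $q_i(s)\ge0$, with $\sum_iq_i(s)\le1$, and payments $t_i(s)\in\mathbb R$. The seller must respect incentive compatibility and participation: for all $i$, $s_i$ and $s_i'$,
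\begin{equation}\label{IC}
\E[w_i(s)q_i(s)-t_i(s)\mid s_i]\ \ge\ \max\bigl\{0,\ \E[w_i(s)q_i(s_i',s_{-i})-t_i(s_i',s_{-i})\mid s_i]\bigr\}.
\end{equation}
An \emph{optimal auction} maximizes the revenue $R=\E\sum_it_i$ subject to \eqref{IC}. One exists because this linear program is feasible and bounded. The \emph{total surplus} is $\E\sum_iw_iq_i$, and the \emph{buyers' surplus} $U$ is the total surplus minus $R$.

Let $\mathcal A_n$ be the closure of the set of pairs $(R,U)$ generated by some optimal auction under some information structure. The \emph{seller-worst revenue} and the \emph{buyer-optimal surplus} are
\[
\underline R_n=\min\{R:(R,U)\in\mathcal A_n\},\qquad \overline U_n=\max\{U:(R,U)\in\mathcal A_n\}.
\]

\begin{lemma}\label{convex}
The set $\mathcal A_n$ is convex and contains $(p,0)$.
\end{lemma}
\begin{proof}
With no information the optimal auction sells at price $p$. For convexity, draw one of two information structures at random and tell every buyer which was drawn. A mechanism satisfying \eqref{IC} for the mixture satisfies it for each component. Conversely, the seller can run an optimal auction for the component that all buyers report, with no trade and no payments if they disagree.
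\end{proof}

\section{Main results}\label{results}

Define the triangle
\[
\Delta_n(r)=\{(R,U):R\ge r,\ U\ge0,\ R+U\le W_n\}.
\]

\begin{theorem}\label{T1}
For every $n\ge2$,
\[
\Delta_n(p)\ \subseteq\ \mathcal A_n\ \subseteq\ \Delta_n\Bigl(p-\frac{2}{n-1}\Bigr).
\]
Moreover, for every $R\in[p,W_n]$ and $\varepsilon>0$, there is an information structure under which every optimal auction has revenue within $\varepsilon$ of $R$ and total surplus at least $W_n-\varepsilon$.
\end{theorem}

The second sentence shows that the buyers do not depend on favorable tie-breaking by the seller.

To see the idea, suppose that values are binary. Divide a close estimate $x_i\in\{0,1\}$ of each value into shares held by the \emph{other} buyers. For a small $\delta$, let buyer $i$'s expected value be approximately
\[
(1-\delta)x_i+\delta\,\Gamma,\qquad\text{where}\quad \Gamma=p\prod_{j\in N}\frac{x_j}{p}.
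\]
Given $x_i$, the variable $\Gamma$ has mean $x_i$, and it is large only when all rivals have high values. Winning an efficient auction is therefore slightly bad news. A buyer can escape this winner's curse by scrambling the shares he holds, because that makes the allocation independent of his rivals' actual values. The gain is $\delta(W_n-p)/n$.

Now make each signal a string of about $1/\delta$ symbols, where deleting the last symbol scrambles the shares. A buyer with a longer string can always imitate one with a shorter string, so the small gains accumulate into a rent of $(W_n-p)/n$. The same calculation shows that every buyer's virtual value is $\Gamma$, which has mean $p$. The seller therefore cannot do better with any other allocation.

With many buyers, the designer can also make use of the fluctuations of the average value.

\begin{theorem}\label{T2}
Fix $H$ and let $n\to\infty$. Then
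\[
\underline R_n=p-\frac{\sigma}{n}+o\Bigl(\frac1n\Bigr),\qquad
\overline U_n=W_n-p+\frac{\sigma}{n}+o\Bigl(\frac1n\Bigr).
\]
Moreover, there is a sequence of information structures under which every optimal auction has revenue $\underline R_n+o(1/n)$ and total surplus $W_n-o(1/n)$.
\end{theorem}

The average value has standard deviation $\sigma/\sqrt n$. Measured in units of $1/\delta$, the total length of the strings has standard deviation about $\sqrt n$. When the designer aligns the two, one more unit of length raises expected values by about $\sigma/n$, and the seller must concede this amount as a further rent. Efficiency requires revealing only the upper tail of each value, which leaves almost all of the variance available for this purpose.

For $(R,U)\in\mathcal A_n$, the number $W_n-\underline R_n-U$ is the sum of the nonnegative terms $W_n-R-U$ and $R-\underline R_n$. This gives the following consequence of Theorem~\ref{T2}.

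\begin{corollary}
Fix $H$. If $(R_n,U_n)\in\mathcal A_n$ and $U_n=\overline U_n-o(1/n)$, then $R_n=\underline R_n+o(1/n)$ and $R_n+U_n=W_n-o(1/n)$.
\end{corollary}

For a numerical comparison, take binary values with $p=1/2$ and $n=10$. \citet{CY} report a surplus of about $0.18$ for the best symmetric private signals, while Theorem~\ref{T1} gives $1/2-2^{-10}$. The inner triangle is only a bound, however. For $n=2$ their surplus of about $0.33$ exceeds $W_2-p=1/4$.

\section{Outline of the solution}\label{outline}

The proof has three parts.
\begin{enumerate}
\item We define virtual values for types arranged in a forest, and show that the designer can rule out every lie except reporting an ancestor (Lemma~\ref{forest}). We also show that posterior means can be perturbed without changing the prior (Lemma~\ref{tilt}).
\item We build a structure in which the pooled signals are highly informative while the virtual values nearly coincide (Proposition~\ref{core}).
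\item We bound revenue from below for all information structures (Lemmas~\ref{dual} and~\ref{lower}).
\end{enumerate}

\subsection{Preliminary lemmas}

Let $\omega_i\in\Omega_i$ be independent finite \emph{types} with full-support distributions $\pi_i$. Arrange each $\Omega_i$ in a forest, so that a type is either a root or has one parent. Let $\Pi_i(z)$ be the probability of $z$ together with all its descendants. Given functions $w_i(\omega)$, define the \emph{virtual value}
\begin{equation}\label{vv}
\varphi_i(\omega)=w_i(\omega)-\sum_{z\text{ child of }\omega_i}\frac{\Pi_i(z)}{\pi_i(\omega_i)}\bigl(w_i(z,\omega_{-i})-w_i(\omega)\bigr).
\end{equation}
When the forest is a chain, this is the discrete version of the virtual value of \citet{My}. Call a mechanism on types \emph{tight} if:
\begin{enumerate}
\item[(i)] truthful payoffs are nonnegative, and they are zero at roots;
\item[(ii)] no type gains by reporting an ancestor, and every non-root is indifferent to reporting its parent;
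\item[(iii)] the good always goes to a buyer with the highest virtual value.
\end{enumerate}

\begin{lemma}\label{forest}
Suppose that $v\sim H^n$, that $w_i(\omega)=\E[v_i\mid\omega]$, that $\max_i\varphi_i>0$ everywhere, and that a tight mechanism exists. Then there is an information structure, whose signals reveal $\omega$ and nothing more about $v$, such that the optimal revenue is $\E\max_i\varphi_i$ and every optimal auction always sells to a buyer with the highest virtual value. If the tight mechanism satisfies \eqref{IC} for $s=\omega$, then one may take $s=\omega$, and that mechanism is optimal.
\end{lemma}

\begin{proof}
Take any mechanism on types, and let $u_i(z)$ be the truthful payoff of type $z$. Let $d_i(z)$ be $u_i(z)$ minus the payoff from reporting the parent of $z$, with $d_i(z)=u_i(z)$ at roots. If $z$ has parent $z^-$, then
\[
u_i(z)-u_i(z^-)=d_i(z)+\E\bigl[q_i(z^-,\omega_{-i})\bigl(w_i(z,\omega_{-i})-w_i(z^-,\omega_{-i})\bigr)\bigr].
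\]
Multiply by $\Pi_i(z)$, sum over $z$, and add the terms $\Pi_i(z)u_i(z)$ for the roots. The left side becomes $\E u_i$. Since $\E t_i=\E[q_iw_i]-\E u_i$, we obtain
\begin{equation}\label{identity}
\E\sum_it_i=\E\sum_iq_i\varphi_i-\sum_i\sum_{z\in\Omega_i}\Pi_i(z)d_i(z).
\end{equation}
Hence a mechanism with all $d_i\ge0$ earns at most $\E\max_i\varphi_i$, and equality requires (iii). A tight mechanism attains this bound. This proves the last assertion.

In general, draw independent uniform tables $C_i:\Omega_i\to\{0,1\}$, independently of $(v,\omega)$. Buyer $i$ observes $\omega_i$, the entries of $C_i$ at $\omega_i$ and at its ancestors, and the whole table $C_{i-1}$. Indices are taken modulo $n$. We call the observed entries of $C_i$ his \emph{passwords}.

A buyer can compute the signal he would have received, under the same tables, if his type were the parent of $\omega_i$. The other signals do not depend on $\omega_i$. So if a mechanism on signals satisfies \eqref{IC}, its average over the tables is a mechanism on types with all $d_i\ge0$. The bound and its equality condition therefore still apply.

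To attain the bound, run the tight mechanism on the reported types. Impose a large fine on buyers $i$ and $i+1$ whenever the passwords reported by $i$ disagree with the table reported by $i+1$. Truthful play incurs no fine. A buyer who reports a type other than his own or an ancestor must guess a fair bit, so he is fined with probability at least $1/2$. A large enough fine deters such reports, and (i) and (ii) cover the others.
\end{proof}

\begin{lemma}\label{tilt}
Suppose that $v\sim H^n$ and $\E[v_i\mid\omega]=\bar w_i(\omega)$. Let $\alpha\in(0,1)$, and let $w_i$ satisfy $\E w_i=p$ and $|w_i-\bar w_i|\le\alpha\sigma^2/n$. Then $v$ and $\omega$ have another joint distribution, with the same marginals, under which $\E[v_i\mid\omega]=(1-\alpha)w_i(\omega)+\alpha p$.
\end{lemma}

\begin{proof}
Put $e_i=(1-\alpha)(w_i-\bar w_i)/(\alpha\sigma^2)$, so that $|e_i|\le1/n$ and $\E e_i=0$. Replace the posterior $P_\omega$ by
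\[
(1-\alpha)P_\omega(dv)+\alpha\Bigl(1+\sum_ie_i(\omega)(v_i-p)\Bigr)H^n(dv).
\]
This is a probability measure, and its average over $\omega$ is $H^n$. Its $i$th mean is $(1-\alpha)\bar w_i+\alpha p+\alpha\sigma^2e_i=(1-\alpha)w_i+\alpha p$.
\end{proof}

\subsection{The construction}\label{construction}

Let $\theta=(\theta_1,\dots,\theta_n)$ be uniform on $\Z_K^n$. In the applications, $\theta_i$ is the quantile cell that contains $v_i$. For $\delta\in(0,1)$, let $G$ be geometric, with $\Pr(G=\ell)=\delta(1-\delta)^\ell$ for $\ell\ge0$. Put $T=\lceil\delta^{-2}\rceil$. The \emph{levels} $L_1,\dots,L_n$ are copies of $\min\{G,T\}$, and $\Lambda=\sum_iL_i$. The variables $\theta,G,L_1,\dots,L_n$ are independent.

The next proposition serves both theorems. For Theorem~\ref{T1} one only needs the case $P=\emptyset$ and $\beta=0$, in which $g$ and $c$ vanish.

\begin{proposition}\label{core}
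Fix $n\ge2$, a function $x:\Z_K\to[0,1]$ with average $p$, a set $P\subseteq\Z_K$, and numbers $\eta\in(0,1)$ and $\beta\in[0,p/2]$. Put $m=\E\max_jx(\theta_j)$. Assume that $x\ge\beta$ on $P$, that $x(a')>x(a)+\beta$ whenever $a\in P$ and $a'\notin P$, and that
\begin{equation}\label{gap}
(1-\eta)(m-p)>6\beta.
\end{equation}
For each $\delta$, let $g:\{0,1,\dots\}\to[-\beta,\beta]$ be given, and put $c(k)=\E g(k+G)$. Suppose that $v\sim H^n$ can be coupled with $(\theta,L)$ so that
\begin{equation}\label{base}
\E[v_i\mid\theta,L]=\bar w(\theta_i,\Lambda),\qquad\text{where}\quad \bar w(a,k)=x(a)+\one_P(a)c(k).
\end{equation}
Then for all small $\delta$ there is an information structure under which every optimal auction satisfies, as $\delta\to0$,
\begin{align*}
\Bigl|\text{revenue}-\eta m-(1-\eta)\Bigl(p+\frac{|P|}{K}\,\E g(\Lambda)\Bigr)\Bigr|&\le\eta\beta+o(1),\\
\text{total surplus}&\ge m-(|P|/K)^n-o(1).
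\end{align*}
\end{proposition}

\begin{proof}
\emph{Step 1: Types.} Let $\mathcal K_i=\Z_K^{N\setminus\{i\}}$. For $0\le\ell\le T$, draw \emph{symbols} $a_{i,\ell}\in\mathcal K_i$ and \emph{pads} $r_{i,\ell}\in\mathcal K_{i+1}$, all uniform, mutually independent and independent of $L$. Buyer $i$'s type is
\[
\omega_i=(r_{i,0},\dots,r_{i,T};\ a_{i,0},\dots,a_{i,L_i}).
\]
Types of level $0$ are roots. The parent of any other type is obtained by deleting its last symbol. Define the shares and the cells by
\[
\lambda_i=a_{i,L_i}+r_{i-1,L_i}\in\mathcal K_i,\qquad \theta_j=\sum_{i\ne j}\lambda_i(j).
\]
We use three facts.
\begin{enumerate}
\item[(a)] Conditional on $\omega_i$ and $L_{-i}$, the profile $\theta$ is uniform.
\item[(b)] Fix $\omega$ with $L_i<T$. As $\omega_i$ is replaced by each of its children in turn, $\theta_i$ stays fixed and $\theta_{-i}$ takes each value in $\mathcal K_i$ once.
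\item[(c)] Let $\theta'$ be the profile obtained when $\omega_i$ is replaced by its ancestor at a given lower level. Then $\theta_i'=\theta_i$. Conditional on $\omega_i$ and $L_{-i}$, the variables $\theta_i$, $\theta_{-i}$ and $\theta'_{-i}$ are independent and uniform.
\end{enumerate}
Fact (b) follows from the definitions. For (a) and (c), the last symbols of the other buyers make their shares independent and uniform. The pads held by buyer $i-1$ are independent of those shares, and they make the shares of $\omega_i$ and of its ancestor independent and uniform as well.

\emph{Step 2: Expected values and virtual values.} Put
\[
y(a,k)=x(a)+\one_P(a)g(k)\ge0,\qquad \bar y(k)=p+\frac{|P|}{K}g(k)\ge\frac p2 .
\]
Since $c(k)=\delta g(k)+(1-\delta)c(k+1)$, we have
\begin{equation}\label{rec}
\bar w(a,k)=\delta y(a,k)+(1-\delta)\bar w(a,k+1),\qquad |c(k+1)-c(k)|\le2\beta\delta .
\end{equation}
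Define
\[
\Gamma=\bar y(\Lambda)\prod_{j\in N}\frac{y(\theta_j,\Lambda)}{\bar y(\Lambda)},\qquad
f_i=\eta\,y(\theta_i,\Lambda)+(1-\eta)\Gamma,\qquad
w_i=\delta f_i+(1-\delta)\bar w(\theta_i,\Lambda+1).
\]
The functions $y,\bar w,\Gamma,f_i,w_i$ take values in $[0,C]$, where $C=4^np^{1-n}$ does not depend on $\delta$. Averaging over $\theta_{-i}$ turns $\Gamma$, and hence $f_i$, into $y(\theta_i,\Lambda)$. By \eqref{rec}, it turns $w_i$ into $\bar w(\theta_i,\Lambda)$.

If $L_i<T$, the weights in \eqref{vv} are equal and sum to $(1-\delta)/\delta$. By (b), the average of $w_i$ over the children is $\bar w(\theta_i,\Lambda+1)$. Therefore
\[
\varphi_i=\frac{w_i-(1-\delta)\bar w(\theta_i,\Lambda+1)}{\delta}=f_i\qquad\text{if }L_i<T.
\]
If $L_i=T$, then $\varphi_i=w_i$. The probability that some level equals $T$ is at most $\rho=n(1-\delta)^T$, and $\rho\to0$ as $\delta\to0$.

\emph{Step 3: A tight mechanism.} Give the good to a buyer with the highest $\varphi_i$, breaking ties uniformly. This rule depends only on $(\theta,L)$. When all levels are below $T$, it selects the highest $y(\theta_i,\Lambda)$.

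Fix $i$. For $\ell'\le\ell$, let $V(\ell,\ell')$ be the expected value, before payments, that a type of level $\ell$ obtains by reporting its ancestor of level $\ell'$ (or itself, if $\ell'=\ell$). By (a) and (c), it depends only on the two levels. Write $q_i^{\ell'}$ for his allocation under this report, and put $\Lambda_{-i}=\Lambda-L_i$. Fact (c) gives
\begin{equation}\label{V}
V(\ell,\ell')=\E\bigl[q_i^{\ell'}\,\bar w(\theta_i,\ell+\Lambda_{-i})\bigr]\qquad(\ell'<\ell).
\end{equation}
Set $u(0)=0$ and $u(\ell+1)=u(\ell)+V(\ell+1,\ell)-V(\ell,\ell)$. Charge a report of level $\ell$ the amount $V(\ell,\ell)-u(\ell)$. Then the truthful payoff at level $\ell$ is $u(\ell)$, and every non-root is indifferent to reporting its parent. Reporting level $\ell'<\ell$ yields
\[
u(\ell'+1)+V(\ell,\ell')-V(\ell'+1,\ell').
\]
By \eqref{rec} and \eqref{V}, raising the first argument of $V$ by one step above $\ell'+1$ raises $V$ by at most $2\beta\delta\,\E q_i^{\ell'}\le2\beta\delta(1/n+\rho)$. So the mechanism is tight provided that
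\begin{equation}\label{need}
u(\ell+1)-u(\ell)\ge2\beta\delta(1/n+\rho)\qquad\text{for all }\ell<T.
\end{equation}

By \eqref{V} and the definition of $w_i$,
\[
\frac{u(\ell+1)-u(\ell)}{\delta}=\E\bigl[q_i\bigl(\bar w(\theta_i,\Lambda+1)-f_i\bigr)\bigm|L_i=\ell\bigr].
\]
Condition further on the other levels, and suppose that they are all below $T$. Put $M(k)=\E\max_jy(\theta_j,k)$, so that $|M(k)-m|\le\beta$. By symmetry in $\theta$, the conditional means of $q_i$, $q_iy(\theta_i,\Lambda)$ and $q_i\Gamma$ are $1/n$, $M(\Lambda)/n$ and $\bar y(\Lambda)/n$. Also, $\bar w(\theta_i,\Lambda+1)\ge y(\theta_i,\Lambda)-2\beta$ and $M(\Lambda)-\bar y(\Lambda)\ge m-p-2\beta$. When some other level equals $T$, the integrand is at least $-C$. Hence
\[
\frac{u(\ell+1)-u(\ell)}{\delta}\ge(1-\rho)\,\frac{(1-\eta)(m-p)-4\beta}{n}-C\rho .
\]
By \eqref{gap}, this implies \eqref{need} for all small $\delta$.

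\emph{Step 4: Matching the prior.} Draw $v$ given $\omega$ from its conditional distribution given $(\theta,L)$ in \eqref{base}. We have $\E w_i=p$ and $|w_i-\bar w(\theta_i,\Lambda)|\le C\delta$. Lemma~\ref{tilt}, with $\alpha=nC\delta/\sigma^2$, then makes $(1-\alpha)w_i+\alpha p$ the true posterior means. The virtual values become $(1-\alpha)\varphi_i+\alpha p>0$. Replacing $t_i$ by $(1-\alpha)t_i+\alpha pq_i$ multiplies every payoff by $1-\alpha$, so the mechanism remains tight.

Now apply Lemma~\ref{forest}. Since $\alpha$ and $\rho$ vanish with $\delta$, the optimal revenue is
\[
\E\max_if_i+o(1)=\eta\,\E M(\Lambda)+(1-\eta)\,\E\bar y(\Lambda)+o(1),
\]
which gives the first claim. Suppose that all levels are below $T$ and some cell lies outside $P$. Then in every optimal auction the winner has the highest $x(\theta_i)$ and his cell lies outside $P$. His expected value is therefore $\max_jx(\theta_j)+O(\delta)$. The remaining event has probability at most $\rho+(|P|/K)^n$, which gives the second claim.
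\end{proof}

\subsection{A lower bound on revenue}

The next lemma adapts the argument of \citet{BD21,BD24}, which reduces arbitrary information to independent exponential signals. We prove the form that we need.

\begin{lemma}\label{dual}
Take any prior on $[0,1]^n$ and any information structure, with optimal revenue $R$.
\begin{enumerate}
\item[(a)] There are numbers $\xi_i(s_i,s_i')\ge0$ and $\xi_i^0(s_i)\ge0$ such that the operators
\[
A_if(s)=\sum_{s_i'}\xi_i(s_i,s_i')\bigl(f(s_i',s_{-i})-f(s)\bigr)-\xi_i^0(s_i)f(s)
\]
satisfy $\E[A_if]=-\E f$ for every $f:S\to\mathbb R$, and $R\ge-\sum_i\E[w_iA_iq_i]$ for every allocation rule $q$.
\item[(b)] There are independent standard exponential variables $\tau_1,\dots,\tau_n$, distributed jointly with $v$, with the following property. If $F(z)=z+bz^2$ with $b\ge0$, and $\psi_i(\tau)=F(\tau_i)/\sum_jF(\tau_j)$, then
\[
R\ge\E\sum_iv_i\,\frac{\partial\psi_i}{\partial\tau_i}(\tau).
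\]
\end{enumerate}
\end{lemma}

\begin{proof}
Weight each constraint in \eqref{IC} by $\Pr(s_i)$. Let $\xi_i$ and $\xi_i^0$ be optimal multipliers for the incentive and participation constraints. By linear programming duality, $R$ is the maximum of
\[
\sum_i\E\bigl[t_i+A_it_i-w_iA_iq_i\bigr]
\]
over all allocation rules $q$ and all $t$. The terms in $t$ must vanish identically, which proves (a).

The operator $A_i$ generates a continuous-time Markov chain on $S_i$ that is killed at rate $\xi_i^0$. Start these chains at $s$ and run them independently of each other and of $v$. Let $\tau_i$ be the killing times. By (a),
\[
\Pr(\tau_i>z_i\text{ for all }i)=\E\bigl[e^{z_1A_1}\cdots e^{z_nA_n}\one\bigr]=e^{-\sum_iz_i},
\]
so the $\tau_i$ are independent standard exponentials.

Let $\phi$ be bounded and increasing, with a bounded continuous derivative and $\phi(0)=0$. Then $\E[\phi(\tau_i)\mid s_i]=\int_0^\infty\phi'(z)(e^{zA_i}\one)(s_i)\,dz$. The conditional density of $\tau_i$ is $-A_ie^{zA_i}\one$, so applying $-A_i$ to this function of $s_i$ gives $\E[\phi'(\tau_i)\mid s_i]$.

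For each $s\in S$, let $q_i(s)$ be the mean of $\psi_i(\tau)$ when the chains start at $s$. This is an allocation rule. Apply the preceding identity with $\phi=\psi_i(\cdot,\tau_{-i})$ and average over $\tau_{-i}$. We get $-A_iq_i(s)=\E[\partial\psi_i/\partial\tau_i\mid s]$, and (b) follows from (a).
\end{proof}

\begin{lemma}\label{lower}
For all $n\ge2$, $\underline R_n\ge p-2/(n-1)$. As $n\to\infty$, $\underline R_n\ge p-\sigma/n-O(n^{-3/2})$.
\end{lemma}

\begin{proof}
The first bound is trivial for $n=2$. For $n\ge3$, take $b=0$ in Lemma~\ref{dual} and put $Y=\sum_i\tau_i$. Then $\sum_iv_i\,\partial\psi_i/\partial\tau_i\ge(\sum_iv_i-1)/Y$. The variable $1/Y$ has mean $1/(n-1)$ and variance $1/((n-1)^2(n-2))$. By the Cauchy--Schwarz inequality,
\[
R\ge\frac{np-1}{n-1}-\frac{\sigma\sqrt n}{(n-1)\sqrt{n-2}}\ge p-\frac{1-p+\sqrt3\,\sigma}{n-1}\ge p-\frac2{n-1},
\]
because $\sigma\le1/2$. The second bound is proved in Appendix~\ref{appA}.
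\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{T1}]
Divide the quantiles of $H$ into $K$ equal cells, and let $x(a)$ be the mean of $H$ on cell $a$. Draw each $v_i$ from cell $\theta_i$. The ranges of the cells sum to at most one, so $\E|v_i-x(\theta_i)|\le1/K$. Hence $|m-W_n|\le n/K$, and $m>p$ for large $K$.

Apply Proposition~\ref{core} with $P=\emptyset$ and $\beta=0$. For any $\eta\in(0,1)$, every optimal auction has revenue $\eta m+(1-\eta)p+o(1)$ and total surplus at least $m-o(1)$. Taking $K$ large proves the second assertion. In particular, $(p,W_n-p)$ and $(W_n,0)$ belong to $\mathcal A_n$, and Lemma~\ref{convex} gives $\Delta_n(p)\subseteq\mathcal A_n$. The outer inclusion follows from participation, feasibility and Lemma~\ref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
In Appendix~\ref{appB} we use Proposition~\ref{core} to obtain structures under which every optimal auction has revenue at most $p-\sigma/n+o(1/n)$ and total surplus $W_n-o(1/n)$. Lemma~\ref{lower} and the inequality $\overline U_n\le W_n-\underline R_n$ supply the matching bounds.
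\end{proof}

\section{Independent signals}\label{indep}

The auction in Section~\ref{construction} checks passwords, and it subsidizes buyers with long strings. In the limit of many buyers, neither device is needed. Let $\bar v$ be the maximum of the support of $H$.

\begin{theorem}\label{T3}
Fix $H$, $R\in[p,\bar v]$ and $\varepsilon>0$. For all large $n$, there is an information structure with mutually independent signals under which every optimal auction has revenue within $\varepsilon$ of $R$ and total surplus at least $\bar v-\varepsilon$. One of these optimal auctions has nonnegative payments.
\end{theorem}

\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

Together with Theorem~\ref{T1}, this shows that the buyer-optimal surplus over independent signals converges to $\bar v-p$.

The construction is based on the ``tribes'' function of \citet{BL}. Buyers are divided into groups, and a group has high values when all its members' signals pass hidden thresholds. With suitable group sizes, it is unlikely that any group passes, but very likely that some group misses by one step of one member. That member has a high expected value and a low virtual value. A threshold unknown to him deters him from overstating his signal.

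\section{Discussion}\label{disc}

\subsection{Private values}

Correlation alone does not produce these results. The following bound is the equal-revenue argument of \citet{CS}.

\begin{proposition}\label{pv}
Under any information structure with private values, every optimal auction satisfies $U\le R\log(1/R)\le1/e$.
\end{proposition}

\begin{proof}
The seller can post a price $z$ and choose at random among the buyers who accept it. With private values this satisfies \eqref{IC}, so $z\Pr(\max_iw_i\ge z)\le R$. Thus $R+U\le\E\max_iw_i\le\int_0^1\min\{1,R/z\}\,dz=R+R\log(1/R)$.
\end{proof}

For the binary prior of \citet{CY}, Theorems~\ref{T1} and~\ref{T3} give a limiting surplus of $1-p$. By Proposition~\ref{pv} and Lemma~\ref{lower}, private values give at most $\max_{R\in[p,1]}R\log(1/R)$ in the limit. This is strictly smaller than $1-p$ for every $p\in(0,1)$.

\subsection{Correlated priors}

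Our construction uses independence of the values when it averages the product $\Gamma$. Theorem~\ref{T1} does not extend to all symmetric priors.

\begin{proposition}
Suppose instead that one buyer, chosen uniformly, has value $1$ and the others have value $0$. Under every information structure, every optimal auction satisfies $R\ge(R+U)^2/2$.
\end{proposition}

\begin{proof}
Here $\sum_iw_i=1$, so $q=w$ is an allocation rule (defined arbitrarily at null profiles). By convexity of the square, $A_i(w_i^2)\ge2w_iA_iw_i$. Lemma~\ref{dual}(a) gives
\[
R\ge-\frac12\sum_i\E[A_i(w_i^2)]=\frac12\sum_i\E[w_i^2]\ge\frac12\bigl(\E\max_iw_i\bigr)^2\ge\frac12(R+U)^2.\qedhere
\]
\end{proof}

In this example the mean value is $1/n$, but efficiency forces a revenue of at least $1/2$.

\subsection{Revenue guarantees}

For priors with finite support, \citet{BD24} show that the seller-worst revenue equals the supremum of what a mechanism can guarantee across all information structures and equilibria. For such i.i.d.\ priors, Theorem~\ref{T2} therefore evaluates the optimal guarantee as $p-\sigma/n+o(1/n)$. This differs from the guarantee over independent private signals that motivates \citet{CY}; see \citet{Bach} for recent results on guarantees with private values.

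\section{Conclusion}\label{concl}

With i.i.d.\ values and unrestricted information, a revenue-maximizing seller can be led to allocate almost efficiently while gaining almost nothing from the information that makes this possible. This holds for any number of buyers from two upward. In large auctions it determines the buyer-optimal surplus and the seller-worst revenue up to $o(1/n)$, and a single sequence of information structures approaches both.

We have not found the exact optima for a fixed $n$, and we do not claim that they are attained. Our information structures are also elaborate. They show what the seller's incentives permit, and it remains open how much of the buyers' gain survives when signals must be simple.

\appendix
\section{Omitted proofs}\label{app}

\subsection{The second bound in Lemma~\ref{lower}}\label{appA}

Take $b=1/(2n)$ in Lemma~\ref{dual}(b). This choice cancels the leading dependence of $\partial\psi_i/\partial\tau_i$ on $i$. Put $F_i=F(\tau_i)$, $Y=\sum_iF_i$ and $X=Y-n$. Then $\E X=1$ and $\E X^2=n+O(1)$. For each fixed $k$, we have $\|X\|_k=O(\sqrt n)$, since $X-1$ is a sum of independent centered variables with bounded moments. We also have $\|1/Y\|_k=O(1/n)$, since $Y\ge\sum_i\tau_i$. Direct computation gives
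\[
\frac{\partial\psi_i}{\partial\tau_i}=\frac{(1+\tau_i/n)(Y-F_i)}{Y^2}=\frac1Y+\frac{\tau_iX-\tau_i^2/2-\tau_iF_i}{nY^2}.
\]
By H\"older's inequality, the last term has $L^1$ norm $O(n^{-5/2})$. Hence
\[
R\ge p\,\E\frac nY+\E\Bigl[\sum_i(v_i-p)\Bigl(\frac1Y-\frac1n\Bigr)\Bigr]-O(n^{-3/2}).
\]
The identity $n/Y=1-X/n+X^2/n^2-X^3/(n^2Y)$ gives $\E[n/Y]=1+O(n^{-3/2})$. The identity $1/Y-1/n=-X/n^2+X^2/(n^2Y)$ gives $\|1/Y-1/n\|_2\le n^{-3/2}+O(n^{-2})$. Finally, $\|\sum_i(v_i-p)\|_2=\sigma\sqrt n$. The Cauchy--Schwarz inequality yields $R\ge p-\sigma/n-O(n^{-3/2})$, with a constant that does not depend on the information structure. \qed

\subsection{The information structures for Theorem~\ref{T2}}\label{appB}

The coupling below is a discrete version of the common-value construction of \citet{BBM16} and \citet{BD21}. We apply it to the part of the prior that efficiency does not require us to reveal.

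\emph{Cells.} Fix an integer $B$ and a small rational $\varepsilon$ with $0<\varepsilon<\Pr(v_i>p)$. Let $H_0$ be the distribution of the lowest $1-\varepsilon$ quantiles of $H$, with mean $x_0$ and standard deviation $\sigma_0$. For small $\varepsilon$ we have $0<x_0<p$, and $\sigma_0\to\sigma$ as $\varepsilon\to0$.

Choose $K\ge n^3$ with $\varepsilon K$ an integer. Divide the quantiles of $H$ into $K$ equal cells, and let $P$ consist of the lowest $(1-\varepsilon)K$ cells. Set $x=x_0$ on $P$. For $a\notin P$, let $x(a)$ be the mean of cell $a$, which exceeds $p$. Separating the event that all cells lie in $P$, and arguing otherwise as for Theorem~\ref{T1}, we get
\[
m\ge W_n-(1-\varepsilon)^n-n/K .
\]
Put $\beta=\sqrt{B/n}$ and $\eta=n^{-2}$. Since $W_n\to\bar v>p$, the conditions on $x$, $\beta$ and $\eta$ in Proposition~\ref{core} hold for all large $n$.

\emph{Coupling.} The \emph{class} of a real random variable is the index, in $\{1,\dots,B\}$, of the quantile interval of length $1/B$ in which it falls. Atoms are split by independent randomization, so the class is uniform.

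Let $v_1^0,\dots,v_n^0$ be i.i.d.\ from $H_0$, with average $\bar v^0$. Let $\mu_j$ be the mean of $\bar v^0-x_0$ on its class $j$. Then $\sum_j\mu_j=0$. Jensen's inequality gives $B^{-1}\sum_j\mu_j^2\le\sigma_0^2/n$, so $|\mu_j|\le\beta$.

Draw $(L,G)$, and let $j^*$ be the class of $\Lambda+G$. Then draw $v^0$ from $H_0^n$ conditioned on $\bar v^0$ having class $j^*$. Unconditionally, $v^0\sim H_0^n$. Draw $\theta$ independently. Set $v_i=v_i^0$ if $\theta_i\in P$, and otherwise draw $v_i$ independently from cell $\theta_i$. Then $v\sim H^n$. Define
\[
g(k)=\E[\mu_{j^*}\mid\Lambda+G=k]\in[-\beta,\beta].
\]
By symmetry, $\E[v_i^0\mid L,G]=x_0+g(\Lambda+G)$. Hence $\E[v_i^0\mid L]=x_0+c(\Lambda)$, and \eqref{base} holds.

\emph{Revenue.} Let $Y_k$ be a sum of $k$ independent standard exponentials, and let $I_1,\dots,I_B$ be the class intervals of $Y_{n+1}$. Fix $n$ and let $\delta\to0$. Then $\delta\Lambda$ and $\delta(\Lambda+G)$ converge in distribution to $Y_n$ and $Y_{n+1}$. So for small $\delta$ we have $g(k)=\mu_j$ whenever $\delta k$ lies in a given compact subset of the interior of $I_j$. Therefore
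\[
\E g(\Lambda)\longrightarrow e_n:=\sum_j\mu_j\Pr(Y_n\in I_j).
\]
The density of $Y_n$ at $z$ is $n/z$ times that of $Y_{n+1}$. Using $\sum_j\mu_j=0$, we can write
\[
ne_n=\sum_j\sqrt n\,\mu_j\;\E\bigl[Z_n\one\{Y_{n+1}\in I_j\}\bigr],\qquad Z_n=\sqrt n\Bigl(\frac n{Y_{n+1}}-1\Bigr).
\]

Now let $n\to\infty$, and let $z_j$ be the mean of a standard normal variable on its class $j$. The variable $Z_n$ is decreasing in $Y_{n+1}$, is asymptotically standard normal, and has second moment $n/(n-1)$. Hence the $j$th expectation tends to $-z_j/B$. Likewise, the central limit theorem and the bound on second moments give $\sqrt n\,\mu_j\to\sigma_0z_j$. Thus
\[
ne_n\longrightarrow-\sigma_0\kappa_B,\qquad\text{where}\quad\kappa_B=\frac1B\sum_jz_j^2 .
\]

For each large $n$, choose $\delta$ so small that $|\E g(\Lambda)-e_n|$ and the $o(1)$ terms in Proposition~\ref{core} are at most $n^{-2}$. Every optimal auction then has
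\[
\text{revenue}=p-\frac{(1-\varepsilon)\sigma_0\kappa_B}{n}+o\Bigl(\frac1n\Bigr),\qquad
\text{total surplus}\ge W_n-2(1-\varepsilon)^n-\frac2{n^2}.
\]
As $\varepsilon\to0$ and $B\to\infty$, the constant $(1-\varepsilon)\sigma_0\kappa_B$ tends to $\sigma$. Letting $\varepsilon$ and $B$ change slowly enough with $n$ gives the required sequence. \qed

\subsection{Proof of Theorem~\ref{T3}}\label{appC}

\emph{Parameters.} It suffices to treat $R\in(p,\bar v)$. Choose $h\in(R,\bar v)$, and choose $l$ strictly between the bottom of the support of $H$ and $p$. Mixing the conditional distributions of $H$ on $[0,l]$ and $[h,1]$ shows that there is a constant $D$ such that every number in $[l,h]$ is the mean of a distribution with $H$-density at most $D$.

Take small $\delta,\varepsilon>0$ and put $d=\delta(h-R)$. Because $R>l$, we can choose $\gamma>1$ such that $r=\gamma(1-\delta)$ is rational, $r<1$, and
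\begin{equation}\label{growth}
(\gamma-1)(h-l-d)\ge d .
\end{equation}
Choose $T$ with $r^T\le\delta(1-e^{-\varepsilon})$. Choose a list of $M$ \emph{thresholds} in $\{1,\dots,T\}$ in which the frequency $\nu(j)$ of $j$ is proportional to $r^j$, with $M$ so large that $e^{-\varepsilon\delta M}\le\varepsilon$. Let $\Pi$ be the product of $(1-\delta)^b$ over the entries $b$ of the list.

Fix $\zeta$ with $0<\zeta<\min\{\sigma^2,R-p\}$. Fix $\kappa>0$ with $\kappa\le\min\{\varepsilon,D^{-M}\}$ and $p/(1-\kappa)\le p+\zeta$. Put $J=\lceil\varepsilon/(\kappa\Pi)\rceil$, and let $n\ge JM+3$.

\emph{Signals and values.} Form $J$ groups of $M$ buyers, leaving out buyers $1,2,3$. Each group member observes only his own level $L_i$. Levels are independent copies of $\min\{G,T\}$, for this $\delta$ and $T$. Independently, each group is \emph{active} with probability $\kappa$, and its members receive the thresholds $b_i$ in a uniformly random order. Buyer $1$ observes all activity indicators and thresholds, and a fair coin. The other buyers observe nothing. Thus the signals are independent.

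An active group is \emph{complete} if $L_i\ge b_i$ for all its members. A member $i$ of an active group is \emph{pivotal} if $L_i=b_i-1$ and $L_j\ge b_j$ for the other members. In an active group, let a member's expected value be $h$ if the group is complete, $h-d$ if he is pivotal, and $l$ otherwise.

Realize these means by product posteriors with $H^M$-density at most $D^M$, and let $\mu$ be their average. Give an inactive group the posterior $(H^M-\kappa\mu)/(1-\kappa)$. By symmetry its members have a common mean, which is at most $p/(1-\kappa)\le p+\zeta$. Give $(v_2,v_3)$ the $H^2$-density $1\pm\zeta(v_2-v_3)/\sigma^2$ according to the coin, so that one of them has mean $p+\zeta$ and the other $p-\zeta$. The values of the remaining buyers are independent of all signals. Drawing these blocks independently gives $v\sim H^n$.

\emph{Virtual values.} Order each member's levels in a chain with root $0$, and make all other types roots. A member's expected value is nondecreasing in his level, so $\varphi_i\le w_i$. Members of complete groups have $\varphi_i=h$. Pivotal members have $\varphi_i=(h-d-(1-\delta)h)/\delta=R$. All other virtual values are at most $p+\zeta<R$.

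Let $E_1$ be the event that some group is complete. Let $E_2$ be the event that none is complete but someone is pivotal. A group is complete with probability $\kappa\Pi$. Each of its members is pivotal with probability $\kappa\Pi\delta/(1-\delta)$, whatever his threshold, and at most one member is pivotal. Hence
\begin{equation}\label{events}
1-e^{-\varepsilon}\le\Pr(E_1)\le2\varepsilon,\qquad\Pr(E_1\cup E_2)\ge1-e^{-\varepsilon\delta M}\ge1-\varepsilon .
\end{equation}

\emph{The auction.} On $E_1$, choose the winner uniformly among the members of complete groups who have threshold $T$. On $E_2$, choose him uniformly among the pivotal members. Otherwise, sell at price $p+\zeta$ to whichever of buyers $2$ and $3$ has that expected value. This rule always selects a highest virtual value. Buyer $1$ never wins or pays, so he is willing to report truthfully. Buyers $2$ and $3$ get zero.

Let $Q(\ell)$ be a member's probability of winning when he reports $\ell$. By symmetry,
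\[
Q(\ell)=\frac{\nu(\ell+1)\Pr(E_2)}{JM\delta(1-\delta)^\ell}=Q(0)\gamma^\ell\quad(\ell<T),\qquad
Q(T)=\frac{\Pr(E_1)}{JM(1-\delta)^T}.
\]
Since $Q(0)\le1/(JM\delta)$, the choice of $T$ and \eqref{events} give $Q(T)\ge Q(T-1)$. Put $u(\ell)=d\sum_{j<\ell}Q(j)$, and charge
\[
t(\ell)=(h-d)Q(\ell)-u(\ell)\quad(\ell<T),\qquad t(T)=hQ(T)-u(T).
\]
The truthful payoff is then $u(\ell)$. By \eqref{growth}, $u(\ell)\le(h-l-d)Q(\ell)$ for $\ell<T$. It follows that $u(T)\le(h-l)Q(T-1)\le(h-l)Q(T)$. Therefore $t(\ell)\ge lQ(\ell)\ge0$ for every $\ell$.

\emph{Incentives.} A member who reports $\ell<T$ wins only if his threshold is $\ell+1$, his group is active, and its other members pass their thresholds. If his true level exceeds $\ell$, his value on winning is $h$. His payoff is then $u(\ell+1)$, which is at most his truthful payoff, with equality at level $\ell+1$. If his true level is below $\ell$, his value is $l$ and his payoff is at most zero.

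A member who reports $T$ wins only if his threshold is $T$, his group is active, and its other members pass. At true level $T-1$ he gets $u(T)-dQ(T)\le u(T-1)$. At lower levels he gets $lQ(T)-t(T)\le0$.

The mechanism is thus tight and satisfies \eqref{IC}. By Lemma~\ref{forest} it is optimal, and every optimal auction sells to a buyer with the highest virtual value. By \eqref{events}, the optimal revenue is within $3\varepsilon$ of $R$, and every optimal auction has total surplus at least $(1-\varepsilon)(h-d)$. Taking $h$ close to $\bar v$, and $\delta$ and $\varepsilon$ small, completes the proof. \qed

\end{document}
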